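# Agnostic Multiclass Learning under Every Log-Concave Distribution: An Approximation Scheme for Any Number of Classes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polynomial regression learns multiclass linear classifiers to optimal error under the Gaussian distribution, but the number of classes $K$ appears in the exponent of its running time. Under general log-concave distributions, the best published polynomial-time guarantee loses a factor of about $K$ in the error. We remove both dependences. For an arbitrary unknown log-concave distribution on $\mathbb R^n$ and arbitrary labels, we reach error $(1+\alpha)OPT+\varepsilon$ in time $(nK/\varepsilon)^{\mathrm{poly}(1/\alpha)}$. In particular, we reach $OPT+\varepsilon$ in time $(nK)^{\mathrm{poly}(1/\varepsilon)}$. The same guarantee holds against every classifier with convex class regions. More generally, the exponent depends only on $\alpha$ and on the number of halfspaces needed to separate two classes.

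# CHAPTER 1. INTRODUCTION

## 1.1 Agnostic Multiclass Learning

A learner receives independent examples $(x,y)$ from a distribution $D$ on $\mathbb R^n\times[K]$, where $K\ge2$. It looks for a hypothesis $h$ with small error $\mathrm{err}_D[h]=\Pr[h(x)\ne y]$. In the agnostic model nothing is assumed about the labels, so $h$ is compared with the best member of a fixed class.

**Definition 1.1** (Multiclass linear classifier). A multiclass linear classifier is a function $f(x)=\operatorname{argmax}_{i\in[K]}(w_i\cdot x+t_i)$, with ties going to the smallest index. We write $OPT$ for the infimum of $\mathrm{err}_D[f]$ over these functions.

Efficient algorithms need an assumption on the marginal $D_x$. We assume that it is *log-concave*, that is, it has a density $e^{-V}$ on its affine hull with $V$ convex and possibly infinite. Gaussian distributions, Laplace distributions and uniform distributions on convex bodies are examples.

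## 1.2 Optimal Error vs Polynomial Time

Our starting point is the main result of Iakovidis [Iak, Theorems 6.9–6.11]. For $D_x=\mathcal N(0,I)$ it gives error $OPT+\varepsilon$ in time $(nd)^{O(d)}$, where $d=K^2\log K/\varepsilon^4$. The approximation bounds of [PSW26] lower the power of $\varepsilon$, but the degree still grows with $K$. For log-concave marginals, the bound for polynomial regression is $n^{2^{\mathrm{poly}(1/\varepsilon)}}$ already when $K=2$ [KKMS08].

Later multiclass algorithms are faster, at the price of a larger error.

| Work | Marginal | Error | Time |
|---|---|---|---|
| [Iak] | Gaussian | $OPT+\varepsilon$ | $(nK/\varepsilon)^{O(K^2\log K/\varepsilon^4)}$ |
| [DIKZ25] | Gaussian | $O(OPT)+\varepsilon$ | $\mathrm{poly}(n)2^{\mathrm{poly}(K/\varepsilon)}$ |
| [DIM26] | Gaussian | $\widetilde O(K^{3/2}\sqrt{OPT})+\varepsilon$ | $\mathrm{poly}(nK/\varepsilon)$ |
| [DKM26] | log-concave | $\widetilde O(K\cdot OPT)+\varepsilon$ | $\mathrm{poly}(nK/\varepsilon)$ |
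| [DKM26] | log-concave | $O(K)\,OPT+\varepsilon$ | $\mathrm{poly}(n)2^{\mathrm{polylog}(K/\varepsilon)}$ |
| **Here** | log-concave | $(1+\alpha)OPT+\varepsilon$ | $(nK/\varepsilon)^{\mathrm{poly}(1/\alpha)}$ |

The closest work is that of Diakonikolas, Kane and Ma [DKM26]. They also obtain the factor $1+\alpha$ for Boolean functions of $k$ halfspaces. There the time is quasi-polynomial in $1/\varepsilon$, and the exponent of $n$ is $\exp(\mathrm{poly}(k/\alpha))$. For marginals that are smooth with respect to a Gaussian, [DIKM26] lowers this exponent to $\mathrm{poly}(k/\alpha)$, and the time stays quasi-polynomial in $1/\varepsilon$. For one halfspace, [Zhe26] gives a proper constant-factor learner under log-concave marginals.

## 1.3 Main Result

Let $\mathcal A_k$ be the family of Boolean combinations of at most $k$ halfspaces, including $\emptyset$ and $\mathbb R^n$.

**Definition 1.2** ($k$-separable classifier). A function $f:\mathbb R^n\to[K]\cup\{\perp\}$ is $k$-separable if, for all $i<j$, some $A_{ij}\in\mathcal A_k$ contains $f^{-1}(i)$ and is disjoint from $f^{-1}(j)$. The output $\perp$ always counts as an error.

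Multiclass linear classifiers are $1$-separable. By the separation theorem, so is every classifier with convex class regions, up to a null set. If each class is a union of $s$ convex sets, we can take $k=s^2$. This covers halfspace decision trees of any depth in which each label occurs at no more than $s$ leaves.

We write $\nu\le M\mu$ if $\nu(A)\le M\mu(A)$ for all measurable $A$.

**Theorem 1.3** (Main theorem). Let $D$ be a distribution on $\mathbb R^n\times[K]$, and let $\mu$ be a log-concave distribution with $D_x\le M\mu$. There is an algorithm that takes $k$, $M$ and $\alpha,\varepsilon\in(0,1/2)$, draws examples from $D$ and unlabeled points from $\mu$, and runs in time
$$(nKM/\varepsilon)^{\mathrm{poly}(k/\alpha)}.$$
With probability at least $9/10$ it returns $h:\mathbb R^n\to[K]$, computable within the same time bound, such that
$$\mathrm{err}_D[h]\le(1+\alpha)\,\mathrm{err}_D[f]+\varepsilon\qquad\text{for every $k$-separable }f.$$

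Taking $\mu=D_x$ and $M=k=1$, the algorithm needs only examples from $D$.

**Corollary 1.4.** Under every unknown log-concave marginal, multiclass linear classifiers can be learned to error $(1+\alpha)OPT+\varepsilon$ in time $(nK/\varepsilon)^{\mathrm{poly}(1/\alpha)}$, and to error $OPT+\varepsilon$ in time $(nK)^{\mathrm{poly}(1/\varepsilon)}$.

An exponent polynomial in $1/\varepsilon$ is to be expected: Statistical Query algorithms need complexity $n^{\Omega(1/\varepsilon^2)}$ even for two classes under the Gaussian [DKPZ21]. As in [Iak], the hypothesis is improper. We have not optimized the polynomial in the exponent, and for Gaussian data with few classes polynomial regression has a smaller one.

## 1.4 Overview

The proof has four parts.

- Chapter 2 reduces the $K$-class problem to weighted binary problems on $O(k/\alpha)$ halfspaces. The update loop is the one used for multicalibration and outcome indistinguishability [HKRR18], [Gop+23]. Our tests ask whether a label beats a short random list of rivals.
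- Chapter 3 couples a reweighted log-concave vector with a light-tailed vector that is independent of the label. The coupling is accurate outside a subspace of logarithmic dimension. It rests on an inequality of Letwin [Let26].
- Chapter 4 finds such a subspace by semidefinite programming. Giving each sample point a substitute with certified moments is an idea from robust statistics [HL18], [KSS18].
- Chapter 5 solves the binary problems by cutting space recursively into convex cells. This scheme is due to [DKM26]. Our contribution to it is a way to find the cuts in polynomial time, with a polynomial exponent. The search gathers the relevant directions in stages, in the spirit of [DIKZ25].

**Conventions.** We count arithmetic operations on real numbers. Logarithms are natural, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. Since $n+1$ samples almost surely span the affine hull of $\mu$, we work inside that hull and assume that $\mu$ has a density.

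Each estimate below uses fresh samples. It can be made to fail with probability at most $p$ at the cost of a factor $\mathrm{poly}(1/p)$. The number of estimates is bounded in advance, independently of $p$, by a quantity of the same form as the running time. A union bound therefore lets us assume that all of them succeed. This is the meaning of "with high probability".

# CHAPTER 2. REDUCTION TO A FEW HALFSPACES

This chapter derives Theorem 1.3 from the following statement, which is proved in Chapters 3–5. The important feature is that $\beta$ does not enter the exponent.

**Theorem 2.1.** Let $\mu$ be log-concave, and let $(x,g)\in\mathbb R^n\times[-1,1]$ be random with $\mathrm{law}(x)\le M\mu$. Given samples from both distributions, $L\ge1$ and $\eta,\beta\in(0,1)$, we can find in time $(2nM/\beta)^{\mathrm{poly}(L/\eta)}$ a union of polyhedra $B$ such that, with high probability,
$$\mathbb E[g\,\mathbb 1_B(x)]\ge\sup_{A\in\mathcal A_L}\mathbb E[g\,\mathbb 1_A(x)]-\eta\,\mathbb E|g|-\beta .$$

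## 2.1 Random Lists of Rivals

A *tournament* on $[K]$ is a relation with $i\succeq i$ for all $i$, in which exactly one of $i\succeq j$ and $j\succeq i$ holds for $i\neq j$. Let $\Delta_K$ be the probability simplex.

**Lemma 2.2.** Let $q\in\Delta_K$, $m=1-\max_iq_i$ and $r\ge2$. In every tournament,
$$\sum_iq_i\Big(\sum_{j:\,i\succeq j}q_j\Big)^r\le1-\Big(1-\frac8r\Big)m .$$

*Proof.* Let $F_i$ be the mass of the labels other than $i$ that beat $i$. The sum equals $\sum_iq_i(1-F_i)^r$.

Let $p(u)$ be the mass of $\{i:F_i\le u\}$. Every pair in this set has a loser, so
$$u\,p(u)\ge\sum_{F_i\le u}q_iF_i\ge\frac12\Big(p(u)^2-\sum_{F_i\le u}q_i^2\Big)\ge\frac{p(u)}2\big(p(u)-(1-m)\big).$$
Thus $p(u)\le1-m+2u$, and the sum is
$$\int_0^1r(1-u)^{r-1}p(u)\,du\le1-m+\frac2{r+1}.$$
This settles the case $m\ge1/4$.

Suppose $m<1/4$. Let $i^*$ be the heaviest label and put $a=F_{i^*}\le m$. The other labels that beat $i^*$ contribute at most $a$. Those that lose to it contribute at most $m^{r+1}\le m/r$. The label $i^*$ contributes at most
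$$(1-m)(1-a)^2\le(1-m)(1-7a/4)\le1-m-a.$$
Adding the three bounds proves the lemma. □

## 2.2 The Learning Algorithm

We maintain a predictor $q:\mathbb R^n\to\Delta_K$. The *advantage* of a test $t:\mathbb R^n\to[0,1]^K$ is
$$\mathrm{Adv}(t)=\mathbb E\big[t(x)\cdot(e_y-q(x))\big].$$
For a list $J\in[K]^r$ write $q_J(x)=\prod_{l=1}^rq_{J_l}(x)$, so that $\sum_Jq_J=1$. Set
$$r=\lceil32/\alpha\rceil,\qquad L=kr,\qquad\eta=\alpha/16,\qquad\varepsilon_0=\varepsilon/7,\qquad\beta=\varepsilon_0/K^{r+1}.$$

**Algorithm 1:** MulticlassLearner

**Result:** a classifier $h$

1. Start with $q\equiv(1/K,\dots,1/K)$.
2. Let $h(x)=\operatorname{argmax}_iq_i(x)$ and $t^{(1)}_i(x)=\mathbb 1(h(x)\ne i)$.
3. For each $i\in[K]$ and $J\in[K]^r$, apply Theorem 2.1 to $g_{i,J}=q_J(x)\big(\mathbb 1(y=i)-q_i(x)\big)$. Call the result $B_{i,J}$, and let $t^{(2)}_i=\sum_Jq_J\mathbb 1_{B_{i,J}}$.
4. Estimate the advantages of $t^{(1)}$ and $t^{(2)}$ within $\varepsilon_0/4$. If both estimates are at most $3\varepsilon_0/4$, return $h$.
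5. Otherwise let $t$ be a test whose estimate exceeds $3\varepsilon_0/4$. Replace $q(x)$ by the Euclidean projection of $q(x)+\frac{\varepsilon_0}{2K}t(x)$ onto $\Delta_K$, and go to step 2.

*Proof of Theorem 1.3.* The potential $\mathbb E|e_y-q(x)|^2$ starts below $1$. In step 5 we have $\mathrm{Adv}(t)\ge\varepsilon_0/2$ and $|t(x)|^2\le K$, and projecting does not increase the distance to $e_y$. So each update lowers the potential by at least $\varepsilon_0^2/(4K)$, and there are at most $4K/\varepsilon_0^2$ updates. We evaluate $q(x)$ by replaying the updates at $x$. Each round makes $K^{r+1}$ calls to Theorem 2.1, which gives the time bound.

Consider the last round, in which both advantages are at most $\varepsilon_0$. Let $\bar m=\mathbb E[1-\max_iq_i(x)]$. Since $\mathrm{Adv}(t^{(1)})=\mathrm{err}_D[h]-\bar m$,
$$\mathrm{err}_D[h]\le\bar m+\varepsilon_0.\tag{2.1}$$

Let $f$ be $k$-separable. Put $A_{ii}=\mathbb R^n$, and put $A_{ji}=\mathbb R^n\setminus A_{ij}$ for $i<j$. At each $x$, the rule "$i\succeq j$ if $x\in A_{ij}$" defines a tournament. Let
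$$A_{i,J}=\bigcap_{l}A_{iJ_l}\in\mathcal A_L,\qquad t^*_i=\sum_Jq_J\mathbb 1_{A_{i,J}}=\Big(\sum_{j:\,i\succeq j}q_j\Big)^r.$$
If $f(x)=y$, then $y$ beats every label and $t^*_y(x)=1$. Together with Lemma 2.2 this gives
$$\mathrm{Adv}(t^*)\ge(1-8/r)\bar m-\mathrm{err}_D[f].\tag{2.2}$$

On the other hand, $\mathrm{Adv}(t^*)=\sum_{i,J}\mathbb E[g_{i,J}\mathbb 1_{A_{i,J}}]$, and the same formula with $B_{i,J}$ gives $\mathrm{Adv}(t^{(2)})$. We have $1-q_y\le\mathbb 1(y\ne h(x))+1-\max_iq_i$, so
$$\sum_{i,J}\mathbb E|g_{i,J}|=2\,\mathbb E[1-q_y(x)]\le2(\mathrm{err}_D[h]+\bar m)\le4\bar m+2\varepsilon_0 .$$
Summing the guarantees of Theorem 2.1 yields
$$\mathrm{Adv}(t^*)\le\mathrm{Adv}(t^{(2)})+\eta(4\bar m+2\varepsilon_0)+\varepsilon_0\le4\eta\bar m+3\varepsilon_0.$$
With (2.2) we get $(1-\alpha/2)\bar m\le\mathrm{err}_D[f]+3\varepsilon_0$. Hence $\bar m\le(1+\alpha)\mathrm{err}_D[f]+6\varepsilon_0$, and (2.1) finishes the proof. □

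# CHAPTER 3. COUPLINGS OF LOG-CONCAVE DISTRIBUTIONS

Reweighting by $|g|$ destroys log-concavity. Moreover, exponential tails are already too heavy for good polynomial approximation. We treat both difficulties by moving the points slightly.

## 3.1 Transport Maps and Stein Kernels

Hessians of convex functions are understood in the almost-everywhere sense of Alexandrov. We use the theorems of Brenier and McCann in the following form [Vil03, Chapters 2 and 4].

- If $X$ has a density and $X,Y$ have finite second moments, there is a convex $\psi$ such that $\nabla\psi(X)$ has the law of $Y$. This coupling maximizes $\mathbb E[X\cdot Y]$.
- If the gradient of a convex function $\psi$ pushes a density $f$ to a density $g$, then $f=g(\nabla\psi)\det\nabla^2\psi$ holds $f$-almost everywhere.

A distribution is *isotropic* if it has mean zero and covariance $I$.

**Theorem 3.1** ([Fat19], [Let26, Theorem 2.5]). Let $X$ be isotropic and log-concave. There is a field $\tau=\tau(X)$ of positive semidefinite matrices such that
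$$\mathbb E[X\cdot F(X)]=\mathbb E\langle\tau,\nabla F(X)\rangle\tag{3.1}$$
for every $C^1$ map $F:\mathbb R^n\to\mathbb R^n$ with bounded derivative, and
$$\mathbb E\|H^{1/2}\tau H^{1/2}\|_F^2\le2\|H\|_F^2\qquad\text{for all }H\succeq0.\tag{3.2}$$

Inequality (3.2) also appears in [Biz26], and the case $H=I$ is due to Chen and Klartag. The cited statement concerns densities $e^{-V}$ on a bounded convex set, with $V$ smooth and convex near its closure.

The general case follows by approximation. Take such isotropic $X_j$ converging to $X$ in law. The pairs $(X_j,\tau_j)$ are bounded in $L^4\times L^2$, so a subsequence converges in law to some $(X,\Theta)$. Identity (3.1) passes to the limit by uniform integrability, and (3.2) by Fatou's lemma. Finally set $\tau=\mathbb E[\Theta\mid X]$ and apply Jensen's inequality.

**Lemma 3.2.** Suppose a log-concave $X$ satisfies (3.1) with $\tau\succeq0$. Let $\psi$ be convex and finite on the interior of the support of $X$, with $\mathbb E|\nabla\psi(X)|^2<\infty$. Then
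$$\mathbb E[X\cdot\nabla\psi(X)]\ge\mathbb E\langle\tau,\nabla^2\psi(X)\rangle.$$

*Proof.* If $\psi$ is Lipschitz, apply (3.1) to the gradients of its mollifications. These gradients converge boundedly almost everywhere. The Hessians are positive semidefinite and converge almost everywhere to $\nabla^2\psi$. Fatou's lemma gives the claim.

In general, use $\psi_j(x)=\inf_y\{\psi(y)+j|x-y|\}$. For large $j$ this function is convex and Lipschitz, and it agrees with $\psi$ on any given compact subset of the interior of the support. Also $|\nabla\psi_j|\le|\nabla\psi|$ almost everywhere on the support. Dominated convergence and Fatou's lemma finish the proof. □

## 3.2 Undoing a Reweighting

The first half of the next proof is McCann's transport argument for the Prékopa–Leindler inequality. Related transport estimates for log-concave measures appear in [Cor17].

**Lemma 3.3.** Let $\mu$ be isotropic and log-concave, and let $\mathrm{law}(Y)\le M\mu$. There are a coupling of $Y$ with $X\sim\mu$ and a matrix $Q\succeq0$ such that
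$$\mathbb E(Y-X)(Y-X)^T\preceq\mathbb EYY^T-I+Q,\qquad\|Q\|_F\le6\sqrt{\log M}.$$

*Proof.* Fix $H\succ0$. Let $f$ and $g\le Mf$ be the densities of $X_H=H^{1/2}X$ and $H^{1/2}Y$. Let $\nabla\psi$ be the Brenier map from $f$ to $g$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\nabla^2\psi(X_H)$.

The map $T(x)=(x+\nabla\psi(x))/2$ is the gradient of a convex function and has a Lipschitz inverse. It therefore pushes $f$ to some density $g_1$. By log-concavity and the change of variables formula,
$$f(T(x))\ge\sqrt{f(x)f(\nabla\psi(x))}\ge\frac{f(x)}{\sqrt{M\det\nabla^2\psi(x)}},\qquad g_1(T(x))=\frac{f(x)}{\det\nabla T(x)}.$$
Consequently
$$1\ge\mathbb E\frac{f(T(X_H))}{g_1(T(X_H))}\ge M^{-1/2}\,\mathbb E\prod_i\frac{1+\lambda_i}{2\sqrt{\lambda_i}}.$$
For $\lambda>0$ we have
$$\log\frac{1+\lambda}{2\sqrt\lambda}=-\frac12\log\Big(1-\Big(\frac{1-\lambda}{1+\lambda}\Big)^2\Big)\ge\frac{(1-\lambda)_+^2}{8}.$$
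Jensen's inequality now gives $\mathbb E\|(I-\nabla^2\psi)_+\|_F^2\le4\log M$.

The vector $X_H$ satisfies (3.1) with $\tau_H=H^{1/2}\tau H^{1/2}\succeq0$, and $\mathbb E\tau_H=H$. Couple $Y$ with $X$ through $H^{1/2}Y=\nabla\psi(X_H)$. By Lemma 3.2, Cauchy–Schwarz and (3.2),
$$\mathbb E[X^THY]\ge\operatorname{tr}H-\mathbb E\langle\tau_H,(I-\nabla^2\psi)_+\rangle\ge\operatorname{tr}H-3\sqrt{\log M}\,\|H\|_F .$$

For any coupling put $\Delta=2I-\mathbb E[XY^T+YX^T]$. These matrices form a compact convex set. We have shown that $\min_\Delta\langle H,\Delta\rangle\le6\sqrt{\log M}\,\|H\|_F$ for $H\succ0$, and by continuity this holds for $H\succeq0$. The minimax theorem over $\{H\succeq0:\|H\|_F\le1\}$ gives one coupling with $\|\Delta_+\|_F\le6\sqrt{\log M}$. Since $\mathbb E(Y-X)(Y-X)^T=\mathbb EYY^T-I+\Delta$, we take $Q=\Delta_+$. □

## 3.3 Removing the Heavy Tails

A version of the next lemma can also be obtained from the KLS theorem [BKL26] and Hargé's inequality [Har04]. Our proof needs only Theorem 3.1.

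**Lemma 3.4.** Let $X$ be isotropic and log-concave, and let $\delta>0$. There is a coupling of $X$ with $G\sim\mathcal N(0,I)$ such that $S=\mathbb E[G\mid X]/\sqrt\delta$ satisfies $\mathbb E(X-S)(X-S)^T\preceq3\delta I$.

*Proof.* We work in the Hilbert space of square-integrable $\mathbb R^n$-valued functions of $X$. Let $\mathcal S$ be the set of all $\mathbb E[G\mid X]/\sqrt\delta$ as the coupling varies, and let $\mathcal E=\{E:\mathbb E[EE^T]\preceq2\delta I\}$. Both sets are convex and bounded. It suffices to show that $X$ lies in the closure of $\mathcal S+\mathcal E$.

If it does not, some $U$ separates it strictly from this set, and by density we may take $U$ bounded. Put $\Sigma=\mathbb EUU^T$. The vector $\sqrt{2\delta}\,\Sigma^{-1/2}U$, defined with the pseudoinverse, belongs to $\mathcal E$. Therefore
$$\mathbb E[X\cdot U]>\sup_{S\in\mathcal S}\mathbb E[S\cdot U]+\sqrt{2\delta}\operatorname{tr}\Sigma^{1/2}.\tag{3.3}$$

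Let $G$ be a standard Gaussian independent of $X$, and let $Z=X+G/\sqrt\delta$. Let $\nabla\psi$ be the Brenier map from $Z$ to $U$, and put $F(x)=\mathbb E\nabla\psi(x+G/\sqrt\delta)$. By optimality,
$$\mathbb E[X\cdot U]=\mathbb E[Z\cdot U]\le\mathbb E[Z\cdot\nabla\psi(Z)]=\frac{\mathbb E[G\cdot\nabla\psi(Z)]}{\sqrt\delta}+\mathbb E[X\cdot F(X)].$$
The pair $(G,\nabla\psi(Z))$ couples a Gaussian with the law of $U$. Gluing it to $(X,U)$ shows that the first term equals $\mathbb E[S\cdot U]$ for some $S\in\mathcal S$.

For the second term, the derivative
$$J(x)=\nabla F(x)=\sqrt\delta\;\mathbb E\big[\nabla\psi(x+G/\sqrt\delta)\,G^T\big]$$
is bounded and continuous. It is symmetric because $F$ is a gradient. Bessel's inequality for the coordinates of $G$ gives $\mathbb EJ(X)^2\preceq\delta\Sigma$. Let $H=(\Sigma+tI)^{1/4}$ with $t>0$. Then
$$\mathbb E\|H^{-1/2}JH^{-1/2}\|_F^2\le\mathbb E\operatorname{tr}(H^{-2}J^2)\le\delta\operatorname{tr}H^2.$$
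By (3.1), Cauchy–Schwarz and (3.2),
$$\mathbb E[X\cdot F(X)]=\mathbb E\langle H^{1/2}\tau H^{1/2},H^{-1/2}JH^{-1/2}\rangle\le\sqrt{2\delta}\operatorname{tr}H^2 .$$
Letting $t\to0$ contradicts (3.3). □

## 3.4 The Combined Coupling

Call $\mu$ *$\delta$-isotropic* if its mean has norm at most $\delta$ and its covariance lies between $(1-\delta)I$ and $(1+\delta)I$.

**Theorem 3.5.** There is an absolute constant $C_0\ge1$ with the following property. Let $0<\delta\le1/100$ and $M\ge2$, and let $\mu$ be $\delta$-isotropic and log-concave. Suppose the random pair $(Y,c)$ satisfies
$$\mathrm{law}(Y)\le M\mu,\qquad\mathbb EYY^T\preceq(1+10\delta)I,\qquad c\in[N].\tag{3.4}$$
Then it can be coupled with a pair $(S,G)$, independent of $c$, such that $G\sim\mathcal N(0,I)$ and $\mathbb E[G\mid S]=\sqrt\delta S$. Moreover, $\Gamma_0=\mathbb E(Y-S)(Y-S)^T$ satisfies
$$\Gamma_0\preceq C_0I,\qquad\Gamma_0\preceq C_0\delta I+Q,\qquad\|Q\|_F^2\le C_0\log(MN)$$
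for some $Q\succeq0$.

*Proof.* Let $v$ and $\Sigma$ be the mean and covariance of $\mu$. Let $\tilde\mu$ and $\tilde Y$ be the images of $\mu$ and $Y$ under $x\mapsto\Sigma^{-1/2}(x-v)$. Then $\tilde\mu$ is isotropic and $\mathbb E\tilde Y\tilde Y^T\preceq(1+O(\delta))I$. The second moment matrix of $Y-\tilde Y$ is at most $O(\delta^2)I$.

Let $\pi_j=\Pr[c=j]$. Given $c=j$, the law of $\tilde Y$ is at most $(M/\pi_j)\tilde\mu$. Apply Lemma 3.3 for each $j$ with $\pi_j>0$. This produces $X\sim\tilde\mu$, independent of $c$, with
$$\mathbb E(\tilde Y-X)(\tilde Y-X)^T\preceq O(\delta)I+Q',\qquad\|Q'\|_F\le6\sum_j\pi_j\sqrt{\log(M/\pi_j)}\le6\sqrt{\log(MN)}.$$
Generate $(S,G)$ from $X$ by Lemma 3.4, using fresh randomness. Now write
$$Y-S=(Y-\tilde Y)+(\tilde Y-X)+(X-S).$$
Each summand has second moment matrix at most $O(1)I$, and $\Gamma_0$ is at most three times the sum of these matrices. Both bounds follow, with $Q=3Q'$. □

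# CHAPTER 4. FINDING THE RELEVANT DIRECTIONS

Theorem 3.5 says that a low-dimensional projection of $Y$ is nearly independent of $c$ unless it has weight on the large eigenvectors of $Q$. We now compute a subspace with this property.

Fix $L,\Lambda\ge1$ and $\theta\in(0,1/2)$, and set
$$\Omega=\frac{2L\Lambda}\theta,\qquad\delta=\frac{\theta^2}{20C_0\Omega^2},\qquad d=\Big\lceil\frac{30\Omega^2}\delta\Big\rceil.\tag{4.1}$$
We write $\Pi_V$ for the orthogonal projection onto $V$.

**Theorem 4.1.** Let $\mu$ and $(Y,c)$ be as in Theorem 3.5. There is an algorithm that samples $(Y,c)$, runs in time $\mathrm{poly}(M,N)(2n)^{\mathrm{poly}(L\Lambda/\theta)}$, and returns a subspace $V$ with $\dim V\le2\delta^{-2}\log(MN)$ and the following property.

Fix in advance a matrix $R\in\mathbb R^{L\times n}$ with $\|R\|_F\le1$, and a function $\Phi:[N]\times\mathbb R^L\to[-1,1]$ that is $\Lambda$-Lipschitz in its second argument. With high probability, either $\|R\Pi_V\|_F^2>\delta$ or
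$$\big|\mathbb E\,\Phi(c,RY)-\mathbb E\,\Phi(c,RY')\big|\le10\theta,\tag{4.2}$$
where $Y'$ is a copy of $Y$ independent of $c$.

The rest of the chapter proves this theorem.

## 4.1 The Semidefinite Program

A *pseudo-expectation of degree $2d$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2d$ in $s\in\mathbb R^n$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le d$.

Draw $m=\mathrm{poly}(M,N,(nd/\delta)^d)$ samples $(y_a,c_a)$. Write $\operatorname{avg}_a$ for the average over the sample and $\hat\pi_j$ for the frequency of the value $j$.

**Algorithm 2:** Subspace

**Result:** a subspace $V$

Find pseudo-expectations $\tilde{\mathbb E}_1,\dots,\tilde{\mathbb E}_m$ of degree $2d$ and a symmetric matrix $Q$ satisfying the following constraints.

- **(P1)** For every $j\in[N]$ and every monomial $p$ of degree at most $2d$,
$$\big|\operatorname{avg}_a(\mathbb 1(c_a=j)-\hat\pi_j)\tilde{\mathbb E}_ap\big|\le\frac{\theta}{9N(n\Omega)^{2d}}.$$
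- **(P2)** The polynomial $(2d/\delta)^d|w|^{2d}-\operatorname{avg}_a\tilde{\mathbb E}_a(w\cdot s)^{2d}$ is a sum of squares in $w$.
- **(P3)** The matrix $\Gamma=\operatorname{avg}_a\tilde{\mathbb E}_a(y_a-s)(y_a-s)^T$ satisfies $\Gamma\preceq2C_0I$ and $\Gamma\preceq2C_0\delta I+Q$, where $\|Q\|_F^2\le2C_0\log(MN)$.

Return the span $V$ of the eigenvectors of $\Gamma$ with eigenvalue above $3C_0\delta$.

**Lemma 4.2.** With high probability the program is feasible.

*Proof.* Extend each sample by the vector $S_a$ of Theorem 3.5, and let $\tilde{\mathbb E}_a$ be evaluation at $S_a$. By Jensen's inequality, the even moments of $w\cdot S$ are at most those of $w\cdot G/\sqrt\delta$. The coordinates of $Y$ have fourth moments $O(M)$. Chebyshev's inequality therefore makes all the empirical averages involved as accurate as we need. This gives (P3). It also gives (P1), because $S$ is independent of $c$.

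For (P2), the binary form $u^{2d}-v^{2d}-2d\,v^{2d-1}(u-v)$ is nonnegative by convexity, so it is a sum of squares. Substitute $u=w\cdot G/\sqrt\delta$ and $v=w\cdot S$, and take expectations. The last term vanishes since $\mathbb E[G\mid S]=\sqrt\delta S$. Sums of squares of a given degree form a closed convex cone, so
$$(2d-1)!!\,\delta^{-d}|w|^{2d}-\mathbb E(w\cdot S)^{2d}$$
is a sum of squares.

With high probability, the empirical moment tensor of $S$ of order $2d$ differs from the true one by a tensor $\Delta$ with $\|\Delta\|_F\le1$. Then $|w|^{2d}-\langle\Delta,w^{\otimes2d}\rangle$ is a sum of squares too. Since $(2d-1)!!\le d^d$, (P2) follows. □

The program has size $\mathrm{poly}(m,N,(2n)^d)$, and its feasible set is bounded by (P2), (P3) and positivity. The solution above satisfies (P1)–(P3) with slack. Replacing its point masses by narrow Gaussians makes the positivity constraints strict as well. So the ellipsoid method finds a feasible point in polynomial time.

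Every unit vector $v\in V$ has $v^TQv>C_0\delta$. Hence $C_0^2\delta^2\dim V\le\|Q\|_F^2$, which gives the dimension bound.

## 4.2 Rounding Procedure

A pseudo-expectation need not come from a distribution, even on $L$ variables. We turn it into a nonnegative function on $\mathbb R^L$ by applying it to a squared kernel. This is needed only in the analysis.

Let $\omega=\Omega/\sqrt L$. Let $\chi:\mathbb R^L\to\mathbb R$ be the function whose unitary Fourier transform is
$$\hat\chi(\xi)=\prod_{l=1}^L\omega^{-1/2}\cos\Big(\frac{\pi\xi_l}{2\omega}\Big)\mathbb 1(|\xi_l|\le\omega).$$
Then $\chi^2$ is a probability density, and $|\xi|\le\Omega$ on the support of $\hat\chi$. A vector $\zeta$ with density $\chi^2$ satisfies
$$\mathbb E|\zeta|^2=\int|\nabla\hat\chi|^2=\frac{\pi^2L}{4\omega^2}\le\Big(\frac\theta\Lambda\Big)^2.\tag{4.3}$$

**Lemma 4.3.** Suppose (P1)–(P3) hold, $\|R\|_F\le1$ and $\|R\Pi_V\|_F^2\le\delta$. Choose $a\in[m]$ uniformly, and let $U=Ry_a+\zeta$ with $\zeta$ independent of $a$. Then the law of $(c_a,U)$ is within $L^1$ distance $7\theta$ of the product of its marginals.

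*Proof.* Define
$$\Psi(u;s)=\sum_{j<d}\frac{(-Rs\cdot\nabla)^j\chi(u)}{j!},\qquad\rho_a(u)=\tilde{\mathbb E}_a\Psi(u;s)^2\ge0,\qquad p_a(u)=\chi(u-Ry_a)^2.$$
We first compare $\rho_a$ with $p_a$. Put $e_a=\|\sqrt{\rho_a}-\sqrt{p_a}\|_2$ and $T(t)=\sum_{j<d}(-it)^j/j!$. The triangle inequality for the seminorm $(\tilde{\mathbb E}_ap^2)^{1/2}$ and Plancherel's theorem give
$$e_a^2\le\int\tilde{\mathbb E}_a\big(\Psi(u;s)-\chi(u-Ry_a)\big)^2du=\int\hat\chi(\xi)^2\,\tilde{\mathbb E}_a\big|T(\xi\cdot Rs)-e^{-i\xi\cdot Ry_a}\big|^2d\xi .$$
Here Plancherel's theorem is applied for each $s$. It yields an identity between polynomials in $s$, to which we apply $\tilde{\mathbb E}_a$.

For real $t$ and $t_0$, Taylor's theorem gives
$$|T(t)-e^{-it_0}|^2\le2(t-t_0)^2+\frac{2t^{2d}}{d!^2}.$$
For fixed $t_0$, the difference of the two sides is a nonnegative polynomial of degree $2d$ in one variable, hence a sum of squares. The inequality therefore survives substituting $t=\xi\cdot Rs$ and applying $\tilde{\mathbb E}_a$.

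By (P3) and the choice of $V$, we have $\operatorname{tr}(R\Gamma R^T)\le2C_0\delta+3C_0\delta$. Using (P2) with $w=R^T\xi$, the bound $d!\ge(d/e)^d$, and (4.1), we get
$$\operatorname{avg}_ae_a^2\le10C_0\delta\Omega^2+2\Big(\frac{2e^2\Omega^2}{\delta d}\Big)^d\le\frac{\theta^2}2+2^{1-d}\le\theta^2.$$
It follows that $\operatorname{avg}_a\|\rho_a-p_a\|_1\le\operatorname{avg}_ae_a(2+e_a)\le3\theta$.

Next view $\Psi$ as a polynomial in $s$. The $L^2(du)$ norms of its coefficients sum to at most $\sum_{j<d}(n\Omega)^j/j!\le3(n\Omega)^d$. So the $L^1(du)$ norms of the coefficients of $\Psi^2$ sum to at most $9(n\Omega)^{2d}$. By (P1),
$$\sum_{j\in[N]}\big\|\operatorname{avg}_a(\mathbb 1(c_a=j)-\hat\pi_j)\rho_a\big\|_1\le\theta.$$
The distance in the lemma is this expression with $p_a$ in place of $\rho_a$. Since $\sum_j|\mathbb 1(c_a=j)-\hat\pi_j|\le2$, the replacement costs at most $6\theta$. □

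*Proof of Theorem 4.1.* Only (4.2) remains. Since $R$ and $\Phi$ are fixed and $\Phi$ is bounded, with high probability both expectations in (4.2) are within $\theta/2$ of their empirical versions. By (4.3), adding $\zeta$ to the second argument changes each of them by at most $\theta$. If $\|R\Pi_V\|_F^2\le\delta$, Lemma 4.3 bounds the remaining difference by $7\theta$. The total is at most $10\theta$. □

# CHAPTER 5. PARTITIONING INTO CONVEX CELLS

Let $\nu$ be the law of a pair $(Y,\sigma)\in\mathbb R^n\times\{\pm1\}$. For a finite partition $\mathcal P$ of $\mathbb R^n$ define
$$\mathrm{gain}(\mathcal P)=\sum_{P\in\mathcal P,\ \sigma}\nu(P,\sigma)\log\frac{\nu(P\mid\sigma)}{\mu(P)},\qquad\mathrm{ent}(\mathcal P)=\sum_{P\in\mathcal P}\nu(P)\log\frac1{\nu(P)}.$$
If $\mathrm{law}(Y)\le M\mu$, then $\nu(P\mid\sigma)\le M\mu(P)/\nu(\sigma)$, so the gain is at most $\log(2M)$. We will make only cuts whose entropy is paid for by their gain.

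## 5.1 Finding a Cut

**Theorem 5.1.** For $L\ge1$ and $\eta\in(0,1)$ there is $\kappa\in(0,1)$, with $1/\kappa\le\mathrm{poly}(L/\eta)$, for which the following holds. Let $\mu$ be log-concave and let $\mathrm{law}(Y)\le M\mu$ with $M\ge2$. Given samples from $\mu$ and $\nu$, an algorithm runs in time $(nM)^{\mathrm{poly}(L/\eta)}$ and, with high probability, does one of two things.

1. It returns a partition $\mathcal P$ into at most $2^{\mathrm{poly}(L/\eta)}$ convex polyhedra with $\mathrm{gain}(\mathcal P)-\kappa\,\mathrm{ent}(\mathcal P)\ge\kappa/(2M)$.
2. It correctly certifies that
$$\mathbb E[\sigma\mathbb 1_A(Y)]\le(\mathbb E\sigma)_++\eta\qquad\text{for all }A\in\mathcal A_L.\tag{5.1}$$

*Proof.* Set $\theta=\eta/400$ and $\Lambda=16L^{3/2}/\eta$, and take $\delta$ from (4.1). The statement is affine invariant. After estimating the mean and covariance of $\mu$ from $\mathrm{poly}(n/\delta)$ samples, we may therefore assume that $\mu$ is $\delta$-isotropic.

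An isotropic log-concave random variable has density at most $1$, and its absolute value exceeds $t$ with probability at most $e^{1-t}$ [LV07]. So for $X\sim\mu$ and a unit vector $w$, the variable $w\cdot X$ has density at most $2$, and $\Pr[|w\cdot X|>t]\le e^{2-t/2}$.

Cut each axis of $\mathbb R^L$ at equally spaced points covering $[-3/\sqrt\theta,3/\sqrt\theta]$, with spacing $\theta/(\Lambda\sqrt L)$. This gives $N_0$ boxes, some unbounded, where $\log N_0=O(L\log(2L/\eta))$. Choose one point in each box, and let $z(u)$ be the point chosen in the box of $u$. Put
$$\kappa=\min\Big\{\frac{\delta^3}{C},\ \frac{\eta^2}{256(1+\log N_0)}\Big\}$$
for a large absolute constant $C$. Call $\mathrm{gain}-\kappa\,\mathrm{ent}$ the *score* of a partition.

We will build a list of partitions such that, if (5.1) fails, one of them has score at least $\kappa/M$. The algorithm estimates all scores within $\kappa/(4M)$. It returns a partition whose estimate is at least $3\kappa/(4M)$, and certifies (5.1) if there is none.

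Each score can be estimated from $\mathrm{poly}(M,N_0,1/\kappa)$ samples. Indeed, apart from entropies of distributions on at most $2N_0$ points, it involves only the terms $\nu(P)\log(1/\mu(P))$. For small $t$, such a term is at most $t\log(M/t)$ if $\nu(P)\le t$. Otherwise $\mu(P)\ge t/M$, and $\mu(P)$ can be estimated with small relative error.

To build the list, estimate $\mathbb EYY^T$ within $\delta$ in operator norm.

**Case 1: the estimate has an eigenvalue above $1+9\delta$.** A corresponding unit eigenvector $w$ satisfies $\mathbb E(w\cdot Y)^2\ge1+8\delta$, while $\mathbb E(w\cdot X)^2\le1+2\delta$. Thus
$$\int_0^\infty2t\big(\Pr[|w\cdot Y|>t]-\Pr[|w\cdot X|>t]\big)dt\ge6\delta .$$
We have $\int_0^\infty2t(1+t)^{-3}dt=1$. So for some $t\ge0$, after possibly negating $w$,
$$\Pr[w\cdot Y>t]-\Pr[w\cdot X>t]\ge\frac{2\delta}{(1+t)^3}.$$
Since $\Pr[w\cdot Y>t]\le Me^{2-t/2}$, this forces $t\le T=O(\log(M/\delta))$.

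We list the two-cell partitions given by $\{\pm w\cdot x>t\}$, where $t\in[0,T]$ is a multiple of $\delta/(2(1+T)^3)$. Round the threshold above down to this grid and use the density bound. The resulting halfspace has $\nu$-mass $a$ and $\mu$-mass $b$ with
$$a-b\ge\frac{\delta}{(2+t)^3},\qquad b\le e^{2-t/2}.$$
By convexity, its gain is at least the binary divergence $\mathrm{kl}(a,b)$. Its entropy is at most $\min\{1,a\log(e/a)\}$.

Choose $t_0=O(\log(1/\delta))$ so that $t/2-2\ge3\log(e(2+t)^3/\delta)$ for all $t\ge t_0$. If $t\le t_0$, Pinsker's inequality gives $\mathrm{kl}(a,b)\ge2\delta^2/(2+t_0)^6\ge2\kappa$, so the score is at least $\kappa$. If $t>t_0$, then $\log(1/b)\ge3\log(e/a)$. Since $\mathrm{kl}(a,b)\ge a\log(1/b)-\mathrm{ent}$, the score is at least
$$a\log\frac1b-2a\log\frac ea\ge a\ge\frac\delta{(2+T)^3}\ge\frac\kappa M .$$

**Case 2: it has no such eigenvalue.** Then $\mathbb EYY^T\preceq(1+10\delta)I$. Let $(Y^\circ,b)$ be distributed as $(Y,\sigma)$ with probability $1/2$, and as $(X,0)$ otherwise. For any $\widehat W\in\mathbb R^{L\times n}$, the vector $Y^\circ$ with the label
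$$c=\big(b,\,z(\widehat WY^\circ)\big)$$
satisfies (3.4) with $N=3N_0$.

We grow a search tree of matrices, with root $\widehat W=0$ and depth $\lceil2/\delta\rceil$. At a node $\widehat W$ we run Algorithm 2 on $(Y^\circ,c)$ and obtain $V$. The children are the matrices $\widehat W+E$, where $E$ ranges over a $(\sqrt\delta/2)$-net of the unit Frobenius ball of matrices with rows in $V$. A cubic lattice gives such a net of size $(O(1)/\delta)^{L\dim V}$. Because $\dim V\le2\delta^{-2}\log(MN)$, the tree has $M^{\mathrm{poly}(L/\eta)}$ nodes. For each node we list the partition of $\mathbb R^n$ by the value of $z(\widehat Wx)$.

Suppose (5.1) fails for $A$. Then $\mathbb E[\sigma(\mathbb 1_A(Y)-\mu(A))]>\eta$. So some sign $\sigma_0$, of probability $p$, satisfies
$$p\,\big|\nu(A\mid\sigma_0)-\mu(A)\big|>\eta/2.$$
Let $w_1,\dots,w_L$ be unit normals of the halfspaces defining $A$, repeating some if necessary. Let $W$ have rows $w_l/\sqrt L$. Then $\|W\|_F=1$ and $A=\{x:Wx\in A'\}$, where $A'$ is the corresponding combination of coordinate halfspaces.

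The $\Lambda$-Lipschitz functions
$$\varphi_-(u)=\min\{1,\Lambda\operatorname{dist}(u,\mathbb R^L\setminus A')\},\qquad\varphi_+(u)=(1-\Lambda\operatorname{dist}(u,A'))_+$$
sandwich $\mathbb 1_{A'}$. They agree at $Wx$ unless $x$ is within $\eta/(16L)$ of a defining hyperplane, an event of $\mu$-probability at most $\eta/4$. So for one choice $\varphi\in\{\varphi_-,\varphi_+\}$, the means $m_j=\mathbb E[\varphi(WY^\circ)\mid b=j]$ satisfy $p|m_{\sigma_0}-m_0|\ge\eta/4$.

The covariance of $\mathbb 1(b=j)$ with $\varphi(WY^\circ)$ is $\Pr[b=j]\big(m_j-\mathbb E\varphi(WY^\circ)\big)$. Both $\Pr[b=0]$ and $\Pr[b=\sigma_0]$ are at least $p/2$. Hence for some $b_0\in\{0,\sigma_0\}$,
$$\big|\mathrm{Cov}\big(\mathbb 1(b=b_0),\varphi(WY^\circ)\big)\big|\ge\eta/16.\tag{5.2}$$

Now walk down from the root, writing $R=W-\widehat W$. If $\|R\Pi_V\|_F^2>\delta$, move to a child with $\|E-R\Pi_V\|_F\le\sqrt\delta/2$. For this child,
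$$\|R-E\|_F^2=\|R\|_F^2-\|R\Pi_V\|_F^2+\|R\Pi_V-E\|_F^2\le\|R\|_F^2-3\delta/4 .$$
Within $4/(3\delta)$ steps we therefore reach a node with $\|R\|_F\le1$ and $\|R\Pi_V\|_F^2\le\delta$. At every node $R$ is determined before that node draws its sample. So (4.2) holds at the final node for
$$\Phi\big((b,z),u\big)=\big(\mathbb 1(b=b_0)-\Pr[b=b_0]\big)\,\varphi(z+u).$$

Write $z=z(\widehat WY^\circ)$. Since $\|\widehat W\|_F\le2$, we have $\mathbb E|\widehat WY^\circ|^2\le9$. So $\widehat WY^\circ$ lies in a bounded box except with probability $\theta$. Bounded boxes have diameter $\theta/\Lambda$, which gives
$$\mathbb E\big|\varphi(WY^\circ)-\varphi(z+RY^\circ)\big|\le2\theta.$$
For $v\in\mathbb R^L$ let $\bar\varphi(v)=\mathbb E\,\varphi(v+RY^\circ)\in[0,1]$. Combining the last bound with (5.2) and (4.2),
$$\big|\mathrm{Cov}\big(\mathbb 1(b=b_0),\bar\varphi(z)\big)\big|\ge\eta/16-12\theta\ge\eta/32 .$$
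The law of $(b,z)$ is thus at total variation distance at least $\eta/32$ from the product of its marginals. By Pinsker's inequality, the mutual information of $b$ and $z$ is at least $\eta^2/512$. This mutual information is at most
$$\sum_j\Pr[b=j]\;\mathrm{KL}\big(\mathrm{law}(z\mid b=j)\,\big\|\,\mathrm{law}(z\mid b=0)\big)=\tfrac12\,\mathrm{gain}.$$
So the score at this node is at least $\eta^2/256-\kappa\log N_0\ge\kappa$. □

## 5.2 Overall Algorithm

*Proof of Theorem 2.1.* Estimate $\mathbb E|g|$ within $\beta/4$. If the estimate is below $3\beta/4$, then $\mathbb E|g|\le\beta$ and $B=\emptyset$ works.

Otherwise $\mathbb E|g|\ge\beta/2$. Let $\nu$ be the law of $(x,\operatorname{sign}g)$ when each sample is accepted with probability $|g|$. Its first marginal is at most $M_0\mu$, where $M_0=2M/\beta$. For every set $A$,
$$\mathbb E[g\mathbb 1_A]=\mathbb E|g|\cdot\mathbb E_\nu[\sigma\mathbb 1_A].\tag{5.3}$$
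Put $\eta_0=\eta/3$, and take $\kappa$ from Theorem 5.1 with parameters $L$ and $\eta_0$. Let
$$\lambda=(2M_0)^{-1/(\kappa\eta_0)},\qquad M_1=2M_0/\lambda.$$

**Algorithm 3:** Partition

**Result:** a union of polyhedra $B$

1. Start with the single leaf $\mathbb R^n$.
2. Take an unprocessed leaf $P$ and estimate $\nu(P)$ within $\lambda/4$. If the estimate is below $3\lambda/4$, mark $P$ as *light*. Otherwise apply Theorem 5.1 to $\mu(\cdot\mid P)$ and $\nu(\cdot\mid P)$, with parameters $L,\eta_0,M_1$. Either split $P$ by the returned partition or mark it as *certified*.
3. When all leaves are marked, estimate $e_P=\mathbb E_\nu[\sigma\mathbb 1_P]$ for each leaf, with total error at most $\eta_0$. Return the union of the leaves with positive estimate.

The calls in step 2 are valid. Each cell is convex, so $\mu(\cdot\mid P)$ is log-concave. A cell that is not light has $\nu(P)\ge\lambda/2$ and $\mu(P)\ge1/M_1$. Its conditional density ratio is therefore at most $M_1$, and both conditional laws can be sampled by rejection.

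Let $\mathcal L$ be the partition into leaves at any moment. For a split node $P$, let $\mathrm{gain}_P$ and $\mathrm{ent}_P$ be the gain and entropy of its split under the conditional laws. The logarithms telescope along each path from the root, so
$$\sum_{P\text{ split}}\nu(P)\,\mathrm{gain}_P=\mathrm{gain}(\mathcal L)\le\log(2M_0),\qquad\sum_{P\text{ split}}\nu(P)\,\mathrm{ent}_P=\mathrm{ent}(\mathcal L).$$
If $s$ nodes have been split, Theorem 5.1 gives
$$\kappa\,\mathrm{ent}(\mathcal L)+s\cdot\frac{\lambda\kappa}{4M_1}\le\log(2M_0).$$
This has two consequences. First, $s\le M_0^{\mathrm{poly}(L/\eta)}$, which proves the time bound. Second, each light leaf has mass at most $\lambda$, so the light leaves have total mass at most
$$\frac{\mathrm{ent}(\mathcal L)}{\log(1/\lambda)}\le\eta_0.$$

Let $A\in\mathcal A_L$. Summing (5.1) over the certified leaves and adding the mass of the light ones,
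$$\mathbb E_\nu[\sigma\mathbb 1_A]\le\sum_P(e_P)_++2\eta_0\le\mathbb E_\nu[\sigma\mathbb 1_B]+3\eta_0 .$$
By (5.3) this proves Theorem 2.1, and with it Theorem 1.3. □

# CHAPTER 6. FUTURE WORK

Under every log-concave distribution, the number of classes costs only a polynomial factor in time for each fixed approximation ratio above one. Three questions remain.

The first is the exact exponent. Ours is a large polynomial in $1/\alpha$, while the Statistical Query lower bound is quadratic. The second is whether a proper learner, which must output a multiclass linear classifier, can match Corollary 1.4. The third concerns marginals that are only dominated by a log-concave distribution $\mu$. For these, Theorem 1.3 uses unlabeled samples from $\mu$, and we do not know whether they are necessary.
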